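\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\bf Well-Posedness and Asymptotic Properties of Dynamical Systems Governed by Non-Lipschitz Quasimonotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a nonlinear semigroup theory for quasimonotone variational inequalities in Hilbert spaces. For a merely continuous quasimonotone operator, we prove that the projected dynamical system has a trajectory from every feasible point, and that it is unique until it meets the solution set. For a pseudomonotone operator the system is well posed, and the Fr\'echet distance between two entire trajectories equals the distance between their initial points. The underlying principle is that quasimonotonicity amounts to nonexpansiveness of the flow when each trajectory has its own clock. We deduce that the asymptotic center of every bounded trajectory is a solution, and in the pseudomonotone case we obtain a nonexpansive ergodic retraction and a sharp discretization bound valid for all time. We also answer a question of Zhang and Liu: for a uniformly continuous monotone operator, the forward-backward-forward differential equation may have no solution, whatever the stepsize.
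\end{abstract}

\noindent\textbf{Keywords:} Quasimonotone variational inequality; Projected dynamical system; Nonlinear semigroup; Forward-backward-forward method; Ergodic retraction.\\[1mm]
\textbf{2020 Mathematics Subject Classification:} 34G25; 47H20; 47J20; 49J40; 65K15.

\section{Introduction}

Variational inequalities are a standard model for equilibria in mechanics, economics and networks \cite{FP}. Given a nonempty closed convex subset $K$ of a real Hilbert space $\HH$ and an operator $F:K\to\HH$, the problem $VI(F,K)$ is to
\begin{equation}\label{VI}
\text{find } p\in K \text{ such that } \ip{F(p)}{z-p}\ge0\quad\forall z\in K .
\end{equation}
We write $\Omega$ for its solution set. We write $\Omega_D$ for the set of Minty solutions, that is, of points $p\in K$ with $\ip{F(z)}{z-p}\ge 0$ for all $z\in K$.

The basic iterative schemes for \eqref{VI} are the projected gradient method and its corrected versions. One of these is Tseng's forward-backward-forward (FBF) method \cite{Tseng}, which for $F$ defined on $\HH$ reads
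\begin{equation}\label{Tseng}
y_k=P_K(x_k-\lambda F(x_k)),\qquad x_{k+1}=y_k+\lambda\,(F(x_k)-F(y_k)).
\end{equation}
Its analysis has been carried from monotone operators to the pseudomonotone and quasimonotone operators of Karamardian and Schaible \cite{KS}; see \cite{BCV,LY}.

In continuous time, the basic model is the projected dynamical system
\begin{equation}\label{PDS}
-\dot x(t)\in F(x(t))+N_K(x(t)),\qquad x(0)=x_0\in K,
\end{equation}
where $N_K$ is the normal cone. For continuous monotone $F$, the theory of Browder, K\=omura and Brezis \cite{Browder,Komura,Brezis} shows that \eqref{PDS} generates a semigroup of nonexpansive maps. Ergodic theorems \cite{BaBr,Takahashi} and discretization estimates \cite{PS} follow from this. Without monotonicity, the usual well-posedness theorems require Lipschitz continuity \cite{DN,CJ}. Continuity alone does not give uniqueness, and in infinite dimensions it does not even give existence \cite{Yorke,Godunov}.

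Lipschitz continuity is also assumed in the study of the FBF system
\begin{equation}\label{FBF}
y(t)=P_K(x(t)-\lambda F(x(t))),\qquad \dot x(t)+x(t)=y(t)+\lambda\,[F(x(t))-F(y(t))],
\end{equation}
which was introduced by Banert and Bo\c t \cite{BB} and applied to pseudomonotone problems in \cite{BCV}. Recently, Zhang and Liu \cite{ZL} treated quasimonotone Lipschitz operators with $\Omega_D\neq\emptyset$. For weak convergence they assume that $\|F\|$ is weakly sequentially lower semicontinuous and that the zeros of $F$ outside $\Omega_D$ are uniformly separated. For ergodic convergence they add a growth condition. Their first open question is whether existence and uniqueness survive when $F$ is only uniformly continuous.

We show that the answer is negative for \eqref{FBF}. For \eqref{PDS}, which is the small-step limit of \eqref{Tseng}, much of the monotone theory survives under continuity alone. The reason is geometric. Monotonicity says that two points carried by the flow do not separate. Quasimonotonicity says that \emph{at least one} of them is not moving away from the other, so we let that one move while the other waits. Our contributions are as follows.

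\medskip
$\bullet$ \emph{Well-posedness.} Peano's existence theorem holds in every Hilbert space for quasimonotone operators, even set-valued and time-dependent ones (Theorem \ref{t:exist}). Trajectories of \eqref{PDS} are unique until they meet $\Omega$. A uniformly continuous pseudomonotone operator generates a continuous semigroup on $K$, even if $\Omega=\emptyset$ (Theorem \ref{t:wp}).

\medskip
$\bullet$ \emph{Contraction.} Any two trajectories can be reparametrized so that their distance does not increase, and this property characterizes quasimonotonicity when $K$ has interior points (Theorem \ref{t:clocks} and Proposition \ref{p:conv}). For continuous pseudomonotone $F$, the map from initial points to entire trajectories is an isometry for the Fr\'echet distance (Theorem \ref{t:iso}).

\medskip
$\bullet$ \emph{Asymptotics.} For continuous quasimonotone $F$, the asymptotic center of a bounded trajectory solves \eqref{VI}. For pseudomonotone $F$ this gives the nonlinear ergodic theorem in its retraction form (Theorems \ref{t:center} and \ref{t:retr}). The center of an FBF trajectory is a solution without any of the three additional conditions of \cite{ZL} (Theorem \ref{t:fbf}).

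\medskip
$\bullet$ \emph{Discretization.} For continuous pseudomonotone $F$, projected gradient iterates $y_k$ with arbitrary stepsizes $\lambda_k$ stay forever within $(\sum_k\lambda_k^2\|F(y_k)\|^2)^{1/2}$ of the exact orbit. This bound is sharp and has a stochastic version (Theorem \ref{t:track}).

\medskip
The closest earlier results known to us are of three kinds. First, for smooth fields, contraction after a change of time is the idea behind transverse contraction \cite{HO,MS}. Its Jacobian condition is a strict form of the first-order condition for quasimonotonicity in \cite{KSC}. Uniqueness is an assumption in that theory. Second, steepest descent curves of quasiconvex functions were shown to exist and to be unique in $\R^n$ in \cite{LMV}; see also Moreau's sweeping process \cite{Moreau}. There the value of the function provides a common clock, which a general operator lacks. Third, existence in Hilbert space is known for maps of topological monotone type, such as $(S)_+$ maps \cite{CCL}. Our existence proof is of this kind, and the new step is Lemma \ref{l:bridge}. Example \ref{e:notmono} shows that our results cannot be reduced to the monotone or Lipschitz case by rescaling $F$.

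The paper is organized as follows. Section \ref{s:pre} collects preliminaries. Section \ref{s:wp} proves well-posedness, Section \ref{s:asy} contains the asymptotic analysis, and Section \ref{s:disc} treats the discrete versions. Section \ref{s:ex} gives examples that mark the limits of the theory.

\section{Preliminaries}\label{s:pre}

Throughout, set-valued operators are identified with their graphs, and
\[
f(x,z):=\ip{F(x)}{z-x},\qquad x,z\in K .
\]

\begin{definition}
(i) A set $A\subset\HH\times\HH$ is \textbf{quasimonotone} if
\[
\min\{\ip{v}{y-x},\ \ip{w}{x-y}\}\le0\qquad\forall (x,v),(y,w)\in A .
\]
Thus $F$ is quasimonotone if $f(x,y)>0$ implies $f(y,x)\le0$.

(ii) $F$ is \textbf{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$.

(iii) $F$ is \textbf{demicontinuous} if $x_n\to x$ implies $F(x_n)\rightharpoonup F(x)$.
\end{definition}

If $F$ is quasimonotone, so is $F+N_K$, since $\ip{n}{y-x}\le0$ for $n\in N_K(x)$ and $y\in K$. If $F$ is demicontinuous, then it is locally bounded, $f$ is jointly continuous, and $\Omega_D\subset\Omega$. If $F$ is also pseudomonotone, then $\Omega=\Omega_D$, and this set is closed and convex.

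A \textbf{trajectory} is a locally absolutely continuous $K$-valued function that satisfies \eqref{PDS} almost everywhere on a nontrivial interval $[0,a]$ or $[0,T)$. It is \textbf{maximal} if it has no proper extension.

\begin{lemma}\label{l:basic}
At every interior time at which a trajectory $x$ is differentiable and satisfies \eqref{PDS},
\begin{gather}
\frac12\frac{d}{dt}\|x(t)-z\|^2\le f(x(t),z)\qquad\forall z\in K,\label{EVI}\\
\|\dot x(t)\|^2=-\ip{F(x(t))}{\dot x(t)} .\label{speed}
\end{gather}
In particular $\|\dot x(t)\|\le\|F(x(t))\|$. Moreover, $\dot x(t)\ne0$ if $x(t)\notin\Omega$.
\end{lemma}

\begin{proof}
The inclusion means that $\ip{\dot x(t)+F(x(t))}{z-x(t)}\ge0$ for all $z\in K$. This gives \eqref{EVI} and the last assertion. For \eqref{speed}, take $z=x(t\pm h)$, divide by $h$, and let $h\downarrow0$.
\end{proof}

Let $I$ be $[0,T)$, or $\mathbb N$ with $T=\infty$. For a bounded map $u:I\to\HH$, put
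\[
R(z):=\limsup_{t\to T}\|u(t)-z\|^2,\qquad C(u):=\bigcap_{s\in I}\overline{\operatorname{conv}}\,\{u(t):t\ge s\}.
\]

\begin{lemma}[Edelstein \cite{Edelstein}]\label{l:center}
The function $R$ has a unique minimizer $c$, called the \textbf{asymptotic center} of $u$. It lies in $C(u)$ and satisfies
\begin{equation}\label{quad}
R(z)\ge R(c)+\|z-c\|^2\qquad\forall z\in\HH .
\end{equation}
The center $c_s$ of the smallest ball containing $\{u(t):t\ge s\}$ converges strongly to $c$ as $s\to T$.
\end{lemma}

\begin{proof}
The function $R-\|\cdot\|^2$ is convex and continuous, which gives the existence of $c$ and \eqref{quad}. Projection onto the closed convex hull of a tail does not increase $R$, so $c\in C(u)$. The analogue of \eqref{quad} for $R_s(z):=\sup_{t\ge s}\|u(t)-z\|^2$ gives
$\|c_s-c\|^2\le R_s(c)-R_s(c_s)\le R_s(c)-R(c)\to0$.
\end{proof}

\section{Well-Posedness of the Projected Dynamical System}\label{s:wp}

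We prove existence for the more general inclusion
\begin{equation}\label{DI}
-\dot x(t)\in G(t,x(t))+N_K(x(t)),\qquad x(0)=x_0\in K,
\end{equation}
under the following assumptions.

\medskip
\textbf{(A1)}: $G:[0,\infty)\times K\rightrightarrows\HH$ is locally bounded and has nonempty closed convex values. Each $G(\cdot,x)$ has a strongly measurable selection. If $x_n\to x$, $v_n\rightharpoonup v$ and $v_n\in G(t,x_n)$, then $v\in G(t,x)$.

\medskip
\textbf{(A2)}: Each $G(t,\cdot)$ is quasimonotone.

\medskip
Both hold for $G(t,x)=\{F(x)\}$ when $F$ is demicontinuous and quasimonotone. The first lemma replaces compactness. It says that for bounded operators, quasimonotonicity implies the topological property of the same name (see \cite{Hess}).

\begin{lemma}\label{l:bridge}
Let $(y_n,v_n)$ belong to a quasimonotone set, with $y_n\rightharpoonup y$ and $(v_n)$ bounded. Then $\limsup_n\ip{v_n}{y-y_n}\le0$.
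\end{lemma}

\begin{proof}
Otherwise, along a subsequence, $\ip{v_n}{y-y_n}\ge\delta>0$ and $v_n\rightharpoonup v$. Fix $n$ so large that $\ip{v}{y_n-y}>-\delta$. As $m\to\infty$,
\begin{align*}
\ip{v_n}{y_m-y_n}&\to\ip{v_n}{y-y_n}>0,\\
\ip{v_m}{y_n-y_m}&\ge\delta+\ip{v_m}{y_n-y}\to\delta+\ip{v}{y_n-y}>0 .
\end{align*}
For large $m$ this contradicts quasimonotonicity.
\end{proof}

\begin{proposition}\label{p:compact}
Assume \textbf{(A1)}--\textbf{(A2)}. Let $u_n:[0,a]\to\HH$ be $L$-Lipschitz with $u_n(0)\to x_0$. Let $y_n:[0,a]\to K$ and $v_n:[0,a]\to\HH$ be strongly measurable, with
\[
v_n(t)\in G(t,y_n(t)),\qquad\|v_n(t)\|\le M,\qquad\sup_t\|u_n(t)-y_n(t)\|\to0 .
\]
Suppose that for each $z\in K$ and $0\le s<t\le a$, as $n\to\infty$,
\begin{equation}\label{approx}
\|u_n(t)-z\|^2\le\|u_n(s)-z\|^2+2\int_s^t\ip{v_n(r)}{z-y_n(r)}\,dr+o(1).
\end{equation}
Then a subsequence of $(u_n)$ converges uniformly in norm to a solution of \eqref{DI}.
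\end{proposition}

\begin{proof}
By a diagonal argument over rational times and the common Lipschitz bound, we may assume that $u_n(t)\rightharpoonup x(t)$ for every $t$. Then $x$ is $L$-Lipschitz and $y_n(t)\rightharpoonup x(t)$, so $x(t)\in K$. Put $\varphi(t):=\limsup_n\|u_n(t)-x(t)\|^2$. Weak convergence gives $\limsup_n\|u_n(t)-x(s)\|^2\ge\varphi(t)$. Take $z=x(s)$ in \eqref{approx}, and replace $x(s)$ by $x(r)$ under the integral. The integrands are uniformly bounded, so Fatou's lemma and Lemma \ref{l:bridge} give
\[
\varphi(t)\le\varphi(s)+ML(t-s)^2+2\int_s^t\limsup_n\ip{v_n(r)}{x(r)-y_n(r)}\,dr\le\varphi(s)+ML(t-s)^2 .
\]
Since $\varphi(0)=0$, summing over $m$ equal subintervals of $[0,t]$ gives $\varphi(t)\le MLt^2/m$. Hence $\varphi\equiv0$, and by equicontinuity $u_n\to x$ and $y_n\to x$ uniformly.

We may also assume that $v_n\rightharpoonup v$ in $L^2(0,a;\HH)$. By Mazur's lemma, for almost every $t$ the point $v(t)$ lies in the closed convex hull of each tail of $(v_n(t))$. For such $t$ and any $e\in\HH$, we have $\ip{v(t)}{e}\le\limsup_n\ip{v_n(t)}{e}=\ip{w}{e}$ for some weak cluster point $w$ of $(v_n(t))$. By \textbf{(A1)}, $w\in G(t,x(t))$. The separation theorem then gives $v(t)\in G(t,x(t))$.

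Finally, pass to the limit in \eqref{approx}, and differentiate at a Lebesgue point of $v$ at which $\dot x$ exists. We obtain $\ip{\dot x(t)+v(t)}{z-x(t)}\ge0$ for all $z\in K$, which is \eqref{DI}.
\end{proof}

\begin{theorem}[Existence]\label{t:exist}
Under \textbf{(A1)}--\textbf{(A2)}, for every $x_0\in K$ the inclusion \eqref{DI} has a Lipschitz solution on some interval $[0,a]$ with $a>0$.
\end{theorem}

\begin{proof}
Choose $a,M>0$ such that $G(t,x)$ is bounded by $M$ for $t\le a$ and $\|x-x_0\|\le Ma$. Put $h=a/n$ and $u_n(0)=x_0$. Given $u_n(kh)\in K$, let $y_n(t)=u_n(kh)$ on $[kh,(k+1)h)$, let $v_n$ be a strongly measurable selection of $G(\cdot,u_n(kh))$ there, and define
\[
u_n(t)=P_K\Big(u_n(kh)-\int_{kh}^tv_n(r)\,dr\Big),\qquad kh\le t\le(k+1)h .
\]
On the last interval, the definitions of $y_n$ and $v_n$ include $t=a$. By induction, $u_n$ is $M$-Lipschitz and $\|v_n\|\le M$. Since $P_K$ is nonexpansive, for $z\in K$ we have
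\[
\|u_n((k+1)h)-z\|^2\le\|u_n(kh)-z\|^2+2\int_{kh}^{(k+1)h}\ip{v_n}{z-y_n}\,dr+M^2h^2 .
\]
Summing, and rounding $s$ and $t$ to the grid, gives \eqref{approx} with error $O(h)$. Proposition \ref{p:compact} applies.
\end{proof}

The next theorem is the contraction principle. It needs no continuity and no assumption on the domain of the operator.

\begin{theorem}[Two clocks]\label{t:clocks}
Let $A\subset\HH\times\HH$ be quasimonotone. Let $x:[0,a]\to\HH$ and $y:[0,b]\to\HH$ be absolutely continuous, with $-\dot x\in Ax$ and $-\dot y\in Ay$ almost everywhere. Then there are $\ell>0$ and nondecreasing functions $\sigma:[0,\ell]\to[0,a]$ and $\tau:[0,\ell]\to[0,b]$ such that
\[
\sigma(r)+\tau(r)=r,\qquad \sigma(\ell)=a\ \text{ or }\ \tau(\ell)=b,
\]
and $r\mapsto\|x(\sigma(r))-y(\tau(r))\|$ is nonincreasing. In particular, if $x(0)=y(0)$, then one of the two curves is an initial piece of the other, up to parametrization.
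\end{theorem}

\begin{proof}
Put $D(s,t)=\|x(s)-y(t)\|^2$. Divide $[0,a]$ and $[0,b]$ into $n$ equal intervals $I_i$ and $J_j$. Let $m_i$ be the mean of $\dot x$ on $I_i$. Choose $s_i\in I_i$ at which the inclusion holds and $\|\dot x(s_i)-m_i\|$ is at most the mean of $\|\dot x-m_i\|$ on $I_i$. The piecewise means converge to $\dot x$ in $L^1$. Hence so do the step functions $\xi_n$ equal to $\dot x(s_i)$ on $I_i$. Choose $t_j\in J_j$ in the same way for $y$.

We construct a staircase in $[0,a]\times[0,b]$, starting at $(0,0)$. Suppose that it has reached the lower left corner of $I_i\times J_j$. If
\[
\ip{\dot x(s_i)}{x(s_i)-y(t_j)}\le0,
\]
it follows the bottom edge of this cell. Otherwise quasimonotonicity gives $\ip{\dot y(t_j)}{y(t_j)-x(s_i)}\le0$, and it follows the left edge. It stops when $s=a$ or $t=b$.

Let $C=\max\sqrt D$, and let $\omega_n\to0$ be the largest oscillation of $x(s)-y(t)$ on a cell. Almost everywhere on a horizontal edge of the staircase,
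\[
\tfrac12\partial_sD=\ip{\dot x(s)}{x(s)-y(t)}\le C\|\dot x(s)-\xi_n(s)\|+\omega_n\|\dot x(s)\| .
\]
The symmetric estimate holds on vertical edges. Each $I_i$ and each $J_j$ is traversed at most once. So there are numbers $\varepsilon_n\to0$ such that $D$ increases by at most $\varepsilon_n$ from any point of the staircase to any later one.

Parametrize the staircase by $r=s+t\in[0,\ell_n]$, and extend it by a constant to $[0,a+b]$. Its coordinates are nondecreasing and $1$-Lipschitz. Along a subsequence they converge uniformly and $\ell_n\to\ell$. The limits have the stated properties.
\end{proof}

\begin{proposition}[Converse]\label{p:conv}
Let $F$ be demicontinuous and $\operatorname{int}K\ne\emptyset$. Suppose that any two points of $\operatorname{int}K$ are the initial points of trajectories that admit clocks as in Theorem \ref{t:clocks}. Then $F$ is quasimonotone.
\end{proposition}

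\begin{proof}
Otherwise $f(x_0,y_0)>0$ and $f(y_0,x_0)>0$ for some $x_0,y_0$. By continuity of $f$ we may take both points in $\operatorname{int}K$, where $N_K=\{0\}$. For small $s,t$ we then have $\partial_sD=2f(x(s),y(t))>0$ and $\partial_tD=2f(y(t),x(s))>0$. Hence $D(\sigma(r),\tau(r))>D(0,0)$ for small $r>0$, a contradiction.
\end{proof}

\begin{theorem}[Well-posedness]\label{t:wp}
Let $F:K\to\HH$ be demicontinuous and quasimonotone, and let $x_0\in K$.
\begin{itemize}
\item[(i)] There is a maximal trajectory $x:[0,T)\to K$ from $x_0$. If $F$ is uniformly continuous, or if $F$ is bounded on bounded sets and $\Omega_D\ne\emptyset$, then $T=\infty$. If $x(t)\to p$ as $t\to T$, then $T=\infty$ and $p\in\Omega$.
\item[(ii)] Any two trajectories from $x_0$ coincide until they first meet $\Omega$.
\item[(iii)] If $F$ is pseudomonotone, the maximal trajectory is unique. It depends continuously on $x_0$, uniformly on compact subintervals of $[0,T)$.
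\end{itemize}
In particular, a uniformly continuous pseudomonotone operator generates a continuous semigroup on $K$.
\end{theorem}

\begin{proof}
(i) Existence follows from Theorem \ref{t:exist} and Zorn's lemma. Suppose that $T<\infty$. Then $F(x(t))$ is unbounded, since otherwise $x$ would be Lipschitz by Lemma \ref{l:basic} and could be continued from its limit. Each of the three hypotheses excludes this. A uniformly continuous map on a convex set has at most linear growth, so Gronwall's lemma applies. If $\Omega_D\ne\emptyset$, then $x$ is bounded by \eqref{EVI}. If $x(t)\to p$, we use the local boundedness of $F$. In this last case $f(p,z)<0$ is impossible, because \eqref{EVI} would then give $\|x(t)-z\|^2\to-\infty$. Thus $p\in\Omega$.

(ii) Let $x,y$ be trajectories from $x_0$ on $[0,a]$, with $x([0,a])\cap\Omega=\emptyset$. Both are Lipschitz. Theorem \ref{t:clocks} for $A=F+N_K$ gives $1$-Lipschitz clocks with
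\[
z(r):=x(\sigma(r))=y(\tau(r))\notin\Omega .
\]
The derivative of a nondecreasing Lipschitz function vanishes almost everywhere on the preimage of a null set. So for almost every $r$, either $\sigma'(r)=0$ and $z'(r)=0$, or $\sigma'(r)>0$ and Lemma \ref{l:basic} applies to $x$ at $\sigma(r)$. The same holds for $\tau$ and $y$. Since $\sigma'+\tau'=1$, it follows that $z'\ne0$ almost everywhere, and \eqref{speed} gives
\[
-\sigma'\ip{F(z)}{z'}=\|z'\|^2=-\tau'\ip{F(z)}{z'} .
\]
Therefore $\sigma=\tau$ and $\sigma(\ell)=a$, so $x=y$ on $[0,a]$.

(iii) A trajectory that reaches $p\in\Omega=\Omega_D$ stays there, by \eqref{EVI} with $z=p$. Together with (ii), this proves uniqueness.

Fix $a<T$. Choose $\rho,M>0$ such that $\|F\|\le M$ within distance $2\rho$ of the compact set $x([0,a])$. Let $x^n$ be maximal trajectories with $x^n(t_0)\to x(t_0)$ for some $t_0<a$, and put $t_1=\min\{a,t_0+\rho/M\}$. For large $n$, the trajectory $x^n$ exists on $[t_0,t_1]$ and stays in the region where $\|F\|\le M$. Apply Proposition \ref{p:compact} to any subsequence, with $u_n=y_n=x^n$. By uniqueness, $x^n\to x$ uniformly on $[t_0,t_1]$. Starting from $t_0=0$, finitely many such steps cover $[0,a]$.
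\end{proof}

\section{Asymptotic Analysis}\label{s:asy}

In this section we assume:

\medskip
\textbf{(B)}: $F:K\to\HH$ is continuous and quasimonotone.

\medskip
In Theorem \ref{t:clocks}, one trajectory could wait forever for the other. We first determine when this can happen. The next definition lets us treat \eqref{Tseng}, \eqref{PDS} and \eqref{FBF} together. As before, $I$ is $[0,T)$ or $\mathbb N$.

\begin{definition}
A continuous map $u:I\to K$ is \textbf{admissible} if there is a function $e\ge0$ on $I$, with $e(s)\to0$ as $s\to T$, such that
\begin{equation}\label{adm}
\|u(t)-z\|\le\|u(s)-z\|+e(s)
\end{equation}
whenever $z\in K$, $s<t$, and $f(z,u(r))>0$ for all $r\in I\cap(s,t)$. It is \textbf{returning} if, for all $z\in K$ and $\eta>0$, the set
\[
E(z,\eta):=\{t\in I:\ f(z,u(t))\le\eta\}
\]
has supremum $T$.
\end{definition}

By \eqref{EVI} and quasimonotonicity, every maximal trajectory is admissible with $e=0$.

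\begin{lemma}\label{l:trap}
Assume \textbf{(B)}. An admissible map that is not returning converges strongly to a point outside $\Omega_D$. Consequently, if $F$ is pseudomonotone, every maximal trajectory is returning.
\end{lemma}

\begin{proof}
Suppose that $f(z,u(t))>\eta>0$ for all $t\ge s_0$. By \eqref{adm}, $u$ is bounded and $\|u(t)-z\|$ has a limit. By continuity of $F$ at $z$, there is $\alpha\in(0,1)$ such that the points $z_s=(1-\alpha)z+\alpha u(s)\in K$ satisfy $f(z_s,u(t))>0$ for all $s,t\ge s_0$. Expanding squares gives
\[
\alpha\|u(t)-u(s)\|^2=\big[\|u(t)-z_s\|^2-\|u(s)-z_s\|^2\big]+(1-\alpha)\big[\|u(s)-z\|^2-\|u(t)-z\|^2\big].
\]
Let $t>s$ and $s\to T$. By \eqref{adm} at $z_s$, the first bracket is bounded above by a quantity tending to $0$. The second bracket tends to $0$. Hence $u$ is Cauchy. Its limit $p$ satisfies $f(z,p)\ge\eta$, so $p\notin\Omega_D$. The last assertion follows from Theorem \ref{t:wp}(i) and $\Omega=\Omega_D$.
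\end{proof}

The \textbf{Fr\'echet distance} between curves $x:[0,T_1)\to\HH$ and $y:[0,T_2)\to\HH$ is
\[
d_{\rm Fr}(x,y):=\inf_{\sigma,\tau}\ \sup_{r\ge0}\|x(\sigma(r))-y(\tau(r))\|,
\]
where $\sigma$ and $\tau$ range over the continuous nondecreasing maps of $[0,\infty)$ \emph{onto} $[0,T_1)$ and $[0,T_2)$.

\begin{theorem}[Isometry]\label{t:iso}
Let $F$ be continuous and pseudomonotone. Then any two maximal trajectories satisfy
\[
d_{\rm Fr}(x,y)=\|x(0)-y(0)\| .
\]
\end{theorem}

\begin{proof}
The inequality $\ge$ holds because $\sigma(0)=\tau(0)=0$. Put $D(s,t)=\|x(s)-y(t)\|^2$. Fix $s_0<T_1$, $t_0<t_1<T_2$ and $\delta>0$. We claim that there is a finite nondecreasing staircase from $(s_0,t_0)$ to some point $(s_1,t_1)$ on which $D\le D_0:=D(s_0,t_0)+\delta$.

Let $\eta=\delta/(4(t_1-t_0))$, and let $B$ be the bounded set of points of $K$ within distance $\sqrt{D_0}$ of $y([t_0,t_1])$. Since $y$ and $F\circ y$ are uniformly continuous on $[t_0,t_1]$, there is $h=(t_1-t_0)/m$ such that
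\[
|f(y(t),w)-f(y(t'),w)|\le\eta\qquad\text{for } w\in B,\quad t,t'\in[t_0,t_1],\quad |t-t'|\le h .
\]
Repeat the following two moves $m$ times. First, keep $t$ fixed and increase $s$ to the first value at which $f(y(t),x(s))\le\eta$. This value exists by Lemma \ref{l:trap}, and by \eqref{adm} the function $D$ does not increase on the way. Second, keep $s$ fixed and increase $t$ by $h$. If $D\le D_0$ at the start of this move, then $x(s)\in B$, and \eqref{EVI} gives $\partial_tD\le4\eta$ during it. By induction, the total increase of $D$ is at most $4\eta mh=\delta$. This proves the claim.

Now apply the claim repeatedly, exchanging the roles of $x$ and $y$ each time. Choose the target times tending to $T_2$ and $T_1$, and the tolerances $\delta$ with sum $\varepsilon$. The resulting staircase exhausts both intervals, and $D\le D(0,0)+\varepsilon$ on it.
\end{proof}

\begin{theorem}[The center is a solution]\label{t:center}
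Assume \textbf{(B)}. If $u$ is bounded, admissible and not strongly convergent, then its asymptotic center belongs to $\Omega$. The asymptotic center of every bounded maximal trajectory belongs to $\Omega$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:trap}, $u$ is returning. Fix $z\in K$ and $\eta>0$. For $t$ near $T$, let $s(t)$ be the largest element of $E(z,\eta)\cap[0,t]$. Then $s(t)\to T$, and \eqref{adm} gives $\|u(t)-z\|\le\|u(s(t))-z\|+e(s(t))$. Hence
\begin{equation}\label{restrict}
R(z)=\limsup_{s\to T,\ s\in E(z,\eta)}\|u(s)-z\|^2 .
\end{equation}

The center $c$ lies in $K$. Let $w:[0,a]\to K$ be a trajectory from $c$, given by Theorem \ref{t:exist}. Since $u$ is bounded, for small $h$ we have $|f(w(r),u(s))-f(w(r'),u(s))|\le\eta$ whenever $|r-r'|\le h$ and $s\in I$. For $s\in E(w(r+h),\eta)$, inequality \eqref{EVI} therefore gives
\[
\|w(r+h)-u(s)\|^2\le\|w(r)-u(s)\|^2+4\eta h .
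\]
By \eqref{restrict}, $R(w(r+h))\le R(w(r))+4\eta h$. Summing gives $R(w(r))\le R(c)+4\eta r$. Since $\eta$ is arbitrary, \eqref{quad} shows that $w\equiv c$. By Lemma \ref{l:basic}, $c\in\Omega$.

If a maximal trajectory converges strongly, then its center is its limit, which lies in $\Omega$ by Theorem \ref{t:wp}(i).
\end{proof}

For nonexpansive semigroups, the next result goes back to Baillon and Brezis \cite{BaBr} and Takahashi \cite{Takahashi}. Their formulation by Ces\`aro means fails for pseudomonotone operators (Example \ref{e:means}), but the formulation by a retraction holds.

\begin{theorem}[Ergodic retraction]\label{t:retr}
Let $F$ be continuous and pseudomonotone. If $\Omega=\emptyset$, every maximal trajectory is unbounded. If $\Omega\neq\emptyset$, every maximal trajectory $x$ is bounded, and its asymptotic center $Qx_0$ satisfies
\[
\Omega\cap C(x)=\{Qx_0\},\qquad P_\Omega\,x(t)\to Qx_0 .
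\]
The map $Q$ is a nonexpansive retraction of $K$ onto $\Omega$, and it is constant along trajectories.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{t:center}. For $p\in\Omega=\Omega_D$, the distance $\|x(t)-p\|$ is nonincreasing by \eqref{EVI}. Hence $x$ is bounded, and $c=Qx_0\in\Omega\cap C(x)$. Let $p$ be any point of this intersection. Since $\|x(t)-p\|^2-\|x(t)-c\|^2$ converges, so does $\ip{x(t)}{p-c}$. Thus $\ip{\cdot}{p-c}$ is constant on $C(x)$, which forces $p=c$.

For $p_t=P_\Omega x(t)$, inequality \eqref{quad} gives
\[
\|p_t-c\|^2\le R(p_t)-R(c)\le\|x(t)-p_t\|^2-R(c)\le\|x(t)-c\|^2-R(c)\to0 .
\]
Since $P_\Omega$ is nonexpansive, it follows that $\|Qx_0-Qy_0\|\le d_{\rm Fr}(x,y)$, and Theorem \ref{t:iso} shows that $Q$ is nonexpansive. The remaining assertions follow from the uniqueness of trajectories.
\end{proof}

We now return to the FBF method. For $z\in K$, the projection inequality $\ip{y_k-x_k+\lambda F(x_k)}{y_k-z}\le0$ gives $\ip{x_{k+1}-x_k}{y_k-z}\le\lambda f(y_k,z)$. Expanding the squares around $y_k$, we find that \eqref{Tseng} always satisfies
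\begin{equation}\label{Tineq}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2\lambda f(y_k,z)+\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2 .
\end{equation}

\begin{theorem}\label{t:fbf}
Let $F:\HH\to\HH$ be $L$-Lipschitz and quasimonotone on $K$, with $\Omega_D\ne\emptyset$ and $0<\lambda<1/L$. Then every solution of \eqref{FBF} on $[0,\infty)$, and every sequence generated by \eqref{Tseng}, is bounded and has its asymptotic center in $\Omega$. In particular, the centers of the smallest balls containing its tails converge strongly to a solution.
\end{theorem}

\begin{proof}
For \eqref{FBF} and $z\in K$, we have $\ip{\dot x}{y-z}\le\lambda f(y,z)$ as above, and $\ip{\dot x}{x-y}\le-(1-\lambda L)\|x-y\|^2$. As in \cite{BCV,ZL}, this gives
\[
\frac12\frac d{dt}\|x-z\|^2\le\lambda f(y,z)-(1-\lambda L)\|x-y\|^2 .
\]
Taking $z\in\Omega_D$ shows that $x$ is bounded and that $\|x-y\|\in L^2(0,\infty)$. Since $x-y$ is then Lipschitz in $t$, it tends to $0$. For general $z\in K$, the same inequality shows that $\|x-z\|$ does not increase while $f(z,y)>0$. Hence $y$ is admissible, with $e(s)=2\sup_{t\ge s}\|x(t)-y(t)\|$.

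For \eqref{Tseng}, we have $\|x_{k+1}-y_k\|\le\lambda L\|x_k-y_k\|$. So \eqref{Tineq} shows that $(x_k)$ is bounded and that $x_k-y_k\to0$. It also gives $\|x_t-z\|\le\|x_{s+1}-z\|$ if $f(z,y_r)>0$ for $s<r<t$. Hence $(y_k)$ is admissible, with $e(s)=2\sup_{k\ge s}\|x_k-y_k\|$.

In both cases $x$ and $y$ have the same center $c$. If they converge strongly, then $c=P_K(c-\lambda F(c))$, so $c\in\Omega$. Otherwise Theorem \ref{t:center} applies.
\end{proof}

\section{The Discrete Versions}\label{s:disc}

We first consider the projected gradient method, with exact or noisy evaluations:
\begin{equation}\label{PG}
y_0=x_0,\qquad y_{k+1}=P_K(y_k-\lambda_kg_k),\qquad\mathbb E[g_k\mid\mathcal F_k]=F(y_k).
\end{equation}
Here the $\lambda_k$ are arbitrary positive numbers, the $g_k$ are square-integrable random vectors, and $\mathcal F_k$ is generated by $g_0,\dots,g_{k-1}$. The deterministic method is the case $g_k=F(y_k)$. The following estimate involves no modulus of continuity, no dimension and no Gronwall factor.

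\begin{theorem}\label{t:track}
Let $F$ be continuous and pseudomonotone, and let $\Gamma$ be the image of the maximal trajectory $x$ from $x_0$. Put $S_k=\sum_{j<k}\lambda_j^2\,\mathbb E\|g_j\|^2$ for $k\le\infty$. Then, for all $k\in\mathbb N$ and $\rho>0$,
\[
\mathbb E\dist(y_k,\Gamma)^2\le S_k,\qquad\mathbb P\Big(\sup_k\dist(y_k,\Gamma)>\rho\Big)\le\frac{S_\infty}{\rho^2}.
\]
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and choose $\eta_k>0$ with $\sum_k2\lambda_k\eta_k\le\varepsilon$. Put $t_0=0$ and
\[
t_{k+1}=\min\{t\ge t_k:\ f(y_k,x(t))\le\eta_k\}.
\]
This time exists by Lemma \ref{l:trap}, and it is $\mathcal F_k$-measurable. By \eqref{adm}, $\|y_k-x(t_{k+1})\|\le\|y_k-x(t_k)\|$. So $V_k=\|y_k-x(t_k)\|^2$ satisfies
\[
V_{k+1}\le V_k+2\lambda_k\ip{g_k}{x(t_{k+1})-y_k}+\lambda_k^2\|g_k\|^2 ,
\]
and consequently
\[
\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+2\lambda_k\eta_k+\lambda_k^2\,\mathbb E[\|g_k\|^2\mid\mathcal F_k].
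\]
Since $V_0=0$, every stopping time $\nu$ satisfies $\mathbb E V_{\min(k,\nu)}\le S_k+\varepsilon$. For the first estimate take $\nu=k$. For the second, let $\nu$ be the first index with $V_\nu>\rho^2$, and let $k\to\infty$. Finally, use $\dist(y_k,\Gamma)^2\le V_k$ and let $\varepsilon\to0$.
\end{proof}

\begin{remark}
The constant $1$ in the first estimate is optimal, even for monotone operators. For $F(x)=ix$ on $K=\mathbb C$ and exact evaluations, $\Gamma$ is a circle and $|y_k|^2=|x_0|^2+S_k$. Hence $\dist(y_k,\Gamma)^2/S_k\to1$ when $S_k\to\infty$.
\end{remark}

The next result identifies \eqref{PDS} as the continuous model of Tseng's method for non-Lipschitz operators.

\begin{theorem}\label{t:limit}
Let $F:\HH\to\HH$ be demicontinuous, and pseudomonotone on $K$. Let $x$ be a trajectory on $[0,a]$, and let $(x_k)$ be generated by \eqref{Tseng} from $x_0=x(0)$. Then $\max_{k\lambda\le a}\|x_k-x(k\lambda)\|\to0$ as $\lambda\to0$.
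\end{theorem}

\begin{proof}
Choose $\rho,M>0$ such that $\|F\|\le M$ within distance $3\rho$ of $X=x([0,a])$, and let $3M\lambda\le\rho$. If $\dist(x_k,X)\le2\rho$ and $\dist(x_k,K)\le2M\lambda$, then successively
\[
\|y_k-x_k\|\le3M\lambda,\qquad\dist(x_{k+1},K)\le\|x_{k+1}-y_k\|\le2M\lambda,\qquad\|x_{k+1}-x_k\|\le5M\lambda .
\]
By induction, these bounds hold as long as the iterates stay within $2\rho$ of $X$.

Let $u_\lambda$ be the polygon with $u_\lambda(k\lambda)=x_k$. Suppose that $u_\lambda\to x$ uniformly on $[0,t_0]$, which is true for $t_0=0$. For small $\lambda$, the bounds then hold up to time $t_1=\min\{a,t_0+\rho/(5M)\}$. Summing \eqref{Tineq} gives \eqref{approx} on $[0,t_1]$, with the step functions formed from $y_k$ and $F(y_k)$. By Proposition \ref{p:compact} and uniqueness, $u_\lambda\to x$ uniformly on $[0,t_1]$. Finitely many repetitions reach $a$.
\end{proof}

\section{Examples}\label{s:ex}

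\begin{example}[The FBF equation is ill posed under uniform continuity]\label{e:ill}
Let $\HH=\R\times\ell^2$, $K=\R\times\{0\}$ and $d=(n^{-4})_{n\ge1}$. For $w\in\ell^2$, put
\[
p(w)=\big((w_n-n^{-5})_+\big)_{n\ge1},\qquad q(w)=p(w)/\|p(w)\|^{1/2},
\]
with $q(w)=0$ when $p(w)=0$. A square-root field of this type is the classical device of \cite{Yorke}. The map $q$ is $\frac12$-H\"older, and it is the gradient of the convex function $\frac23\|p(w)\|^{3/2}$. Hence
\[
F(r,w)=\big(r-1+\ip dw,\ q(w)-rd\big)
\]
is monotone and uniformly continuous, with $\Omega=\{(1,0)\}$. We claim that \emph{\eqref{FBF} has no local solution from $x(0)=0$, for any $\lambda>0$, and even for any continuous positive stepsize $\lambda(t)$.}

Suppose that $x=(r,w)$ is a solution on $[0,\delta]$. It is of class $C^1$, and
\[
\dot w=-w+\lambda q(w)+b\,d,\qquad b(t):=\lambda^2(1-r-\ip dw),\quad b(0)>0 .
\]
Write $p=p(w(t))$. After shrinking $\delta\le\frac14$, there are constants $\Lambda,\beta>0$ such that on $[0,\delta]$
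\[
\tfrac34\Lambda\le\lambda\le\Lambda,\qquad\beta\le b\le2\beta,\qquad\|p\|^{1/2}\le\tfrac14\Lambda .
\]
Let $t_n$ be the first time at which $w_n=n^{-5}$, with $t_n=\infty$ if there is none. Before $t_n$ we have $\dot w_n=-w_n+bn^{-4}$, so $0\le w_n\le2\beta n^{-4}t$ and $t_n\ge1/(2\beta n)$. Thus $t_n\le\delta$ requires $1/n\le\beta/2$. For every $n$ with $1/n\le\beta/2$, we have $\dot w_n\ge\beta n^{-4}/2$ whenever $w_n\le n^{-5}$. It follows that $t_n\to0$ and that $p_n>0$ on $(t_n,\delta]$. On this interval
\begin{equation}\label{pn}
\dot p_n=\big(\lambda\|p\|^{-1/2}-1\big)p_n+(b-1/n)\,n^{-4},\qquad0\le b-1/n\le2\beta .
\end{equation}
In particular $p\ne0$ on $(0,\delta]$, and
\[
\frac12\frac d{dt}\|p\|^2=\ip{p}{\dot w}\ge\lambda\|p\|^{3/2}-\|p\|^2\ge\frac\Lambda2\|p\|^{3/2}.
\]
Therefore $\|p(t)\|\ge\Lambda^2t^2/16$. Inserting this into \eqref{pn} gives $\dot p_n\le4p_n/t+2\beta n^{-4}$, and hence
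\[
p_n(t)\le t^4\int_{t_n}^\infty\frac{2\beta n^{-4}}{s^4}\,ds\le\frac{(2\beta)^4\,t^4}{3n}.
\]
So $\|p(t)\|=O(t^4)$ as $t\to0$, which contradicts the lower bound.

Uniqueness fails already for $K=\R$ and $F(x)=\sign(x)\sqrt{|x|}$. On $[0,\lambda^2]$, system \eqref{FBF} reads $\dot x=\lambda(\lambda\sqrt x-x)^{1/2}$. It has both the zero solution and a nonzero solution from $0$.
\end{example}

\begin{example}[Rescaling does not reduce the theory to the classical one]\label{e:notmono}
Let $\gamma:\R\to\R$ be $1$-Lipschitz, let $h(\xi)=\sign(\xi)\min\{1,\sqrt{|\xi|}\}$, and put
\[
F(s,w)=\big(1,\ h(w-\gamma(s))\big),\qquad(s,w)\in\R^2 .
\]
This field is uniformly continuous and has no zeros. To see that it is pseudomonotone, let $F(x)=(1,a)$, $F(y)=(1,b)$ and $\Delta=y-x$, and suppose that $\Delta_1+a\Delta_2\ge0>\Delta_1+b\Delta_2$. Then $(b-a)\Delta_2<0$ and $|\Delta_1|\le|\Delta_2|$. The latter inequality shows that the increment of $w-\gamma(s)$ has a nonnegative product with $\Delta_2$. So $(b-a)\Delta_2\ge0$, a contradiction.

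Now let $\delta_j=j^{-2}$, $s_1=0$ and $s_{j+1}=s_j+2(\delta_j+\delta_{j+1})$. Choose $\gamma$ with $\gamma(s_j)=2(-1)^j\delta_j$, and put $x_j=(s_j,(-1)^j\delta_j)$. These points converge, and
\[
F(x_j)=\big(1,(-1)^{j+1}/j\big),\qquad x_{j+1}-x_j=(\delta_j+\delta_{j+1})\big(2,(-1)^{j+1}\big).
\]
Suppose that $gF+L\,\mathrm{Id}$ is monotone near $\lim_jx_j$, for some continuous $g>0$ and some $L\ge0$. Testing at $x_j$ and $x_{j+1}$ gives, for large $j$,
\[
2\big(g(x_{j+1})-g(x_j)\big)\ge g(x_j)/j-10L/j^2 .
\]
This is impossible, because $g(x_j)$ has a finite positive limit. So no continuous positive multiple of $F$ is, even locally, the sum of a monotone map and a Lipschitz map.
\end{example}

\begin{example}[Centers cannot be replaced by time averages]\label{e:means}
Identify $\R^2$ with $\mathbb C$. Positive multiples of the monotone field $ix$ are pseudomonotone, and nonnegative multiples are quasimonotone.

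(a) On the closed unit disc let $F(x)=ix/(2+\operatorname{Re}x)$, so that $\Omega=\{0\}$. The trajectory of \eqref{PDS} from $1$ runs around the unit circle, with time density proportional to $2+\cos\theta$. Its Ces\`aro means converge to $1/4\notin\Omega$.

(b) On $K=\mathbb C$ let $F(x)=ig(|x|)x$, where $g(r)=|r-1|/(r+1)$. This field is Lipschitz, $0\in\Omega_D$, and $\Omega$ consists of $0$ and the unit circle. System \eqref{FBF} becomes
\[
y=\big(1-i\lambda g(|x|)\big)x,\qquad\dot x=-\lambda g(|y|)\big(i+\lambda g(|x|)\big)x .
\]
If $|x_0|>1$, then $\varepsilon=|x|-1$ decreases to $0$ and $\dot\varepsilon\sim-\lambda^2\varepsilon^2/4$. Thus $\varepsilon\sim4/(\lambda^2t)$ and $t\dot x=(-2i/\lambda+o(1))x$, so $x$ winds around the unit circle infinitely often. Integrating $\frac d{dt}(tx)=x+t\dot x$ gives
\[
\frac1t\int_0^tx(s)\,ds=\frac{x(t)}{1-2i/\lambda}+o(1).
\]
Neither $x$ nor its means converge, and no cluster point of the means is a solution. So the weak and ergodic convergence conclusions of \cite{ZL} can fail under the hypotheses of Theorem \ref{t:fbf}. The asymptotic center is the solution $0$.
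\end{example}

\begin{example}[The hypotheses of Theorem \ref{t:wp}]
(a) For the quasimonotone field $F(x)=-\sqrt{|x|}$ on $\R$, uniqueness fails at $0\in\Omega\setminus\Omega_D$.

(b) Uniqueness does not extend to \eqref{DI}. The field $G(t,x)=-1-\sqrt{|x-t|}$ is pseudomonotone in $x\in\R$, and both $t$ and $t+t^2/4$ are solutions from $0$.

(c) Unlike in the monotone case, continuity along lines is not enough for existence. On $\mathbb C$ let $F(x)=ig(x)x$, where $g(1)=1$ and otherwise
\[
g(x)=\frac{\big||x|-1\big|+|x-1|^4}{\big||x|-1\big|+|x-1|^3}.
\]
This field is pseudomonotone and continuous on every line. A trajectory from $1$ would stay on the unit circle, where $g(x)=|x-1|$ for $x\ne1$. By Gronwall's lemma it would be constant, although $F(1)\neq0$.
\end{example}

\section{Conclusion}

We have shown that continuity and quasimonotonicity are enough for a flow theory in Hilbert space. For pseudomonotone operators, existence, uniqueness, contraction, the ergodic retraction and the discretization bound all hold once each trajectory has its own clock. The FBF differential equation, by contrast, can be ill posed for uniformly continuous monotone operators. Three questions are not settled here.

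\medskip
(i) Theorem \ref{t:clocks} covers arbitrary quasimonotone relations, while Theorem \ref{t:exist} needs local boundedness. Which unbounded quasimonotone operators generate a flow?

\medskip
(ii) Do the results of Section \ref{s:asy} hold when $F$ is only demicontinuous?

\medskip
(iii) Is there a two-clock principle for Bregman dynamics in reflexive Banach spaces? Our proof uses the symmetry of the distance.

\end{document}
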